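# Inexact consensus optimization for distributed Kalman filtering: the duality gap acts as a packet loss probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus optimization approach to distributed Kalman filtering, the correction step is computed by an iterative solver that has to be stopped early. We ask which covariance the filter should propagate if the solver is known only to reduce the duality gap by a factor $\delta$. The answer is the modified Riccati recursion for packet loss probability $\delta$. For linear solvers, and prior weights chosen independently of the network size, this recursion is at every time the exact minimax error covariance of the network-averaged prediction. Below the critical value of the recursion, its fixed point stabilizes the filter on every connected, collectively observable network, even with nonlinear solvers and private convex constraints. Above that value, every constant weight is destabilized by some solver of accuracy $\delta$, once the network has enough nodes without sensors. A one-line change to the dual ascent filter of Ryu and Back implements the recursion. With $\delta=1$, the new filter is stable on every Schur stable plant for any number of subiterations, which is false for the original.

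## 1 Introduction

A sensor network can exchange only a few messages between two samples. Distributed Kalman filtering (DKF) algorithms that imitate centralized Kalman filtering (CKF) therefore work with an unfinished correction step, whose error is passed on to the next prediction.

For filters built on averaging [3], much is known about this effect. Consensus on information is stable with one exchange per sample when the system matrix is invertible [4]. The true error covariance after finitely many averaging steps is analyzed in [5,6], and the exact covariance of the fused measurement is computed in [7]. These results rely on the particular averaging iteration.

Ryu and Back [1,2] wrote the correction step as a consensus optimization problem, so that any distributed optimization method can be used for it. They studied dual ascent, and Iqbal, Kumar and Särkkä [8] studied ADMM. These filters propagate the Riccati recursion of CKF, as if the problem had been solved exactly. Their guarantees concern this nominal recursion and the mean of the error. De Carli, Bastianello and Dimarogonas [9] give a sufficient small-gain condition for an ADMM-based observer with a forgetting factor. In the centralized setting, suboptimal moving horizon estimation obtains stability for any solver by comparison with an auxiliary observer [10].

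The freedom to choose the solver raises a question that, to our knowledge, has not been asked. *If only the accuracy of the solver is known, what is a correction step worth, and which covariance should be propagated?* We measure accuracy by the fraction $\delta$ of the initial duality gap that remains, and obtain three results.

1. For linear solvers, the minimax covariance of the averaged prediction equals the modified Riccati iterate of Sinopoli et al. [11] with loss probability $\delta$. The minimum is over prior weights, and the worst case is over solvers and networks containing the given sensors (Theorem 5).
2. The critical value $\delta_c$ of that recursion is a sharp stability threshold. Below it, one weight works for all connected networks, all solvers and all convex constraints satisfied by the state (Theorem 6). Above it, no constant weight works for all solvers on networks with enough sensorless nodes (Theorem 8). In particular, the unstable eigenvalues alone determine a sufficient accuracy, however ill-conditioned the local costs are.
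3. The recursion can be built into the algorithm of [1] without further communication. Under an explicit condition on the number of subiterations, each estimator obtains a bound on its true steady-state covariance (Theorem 10).

Some ingredients are classical. Bounding a common error by $N$ independent inflated copies is the idea of Carlson's federated filter [12]. A convex combination of prior and posterior covariances appears in the partial-update filter [13]. The product of unstable eigenvalues governs quadratic stabilization under sector uncertainty [14,15] and consensusability [16]. What is new is that the duality gap, a single number for the whole network, plays exactly the role of the loss probability.

Section 2 formulates the problem and Section 3 gives the modified algorithm. Section 4 contains the analysis, Section 5 two examples, and Section 6 concluding remarks.

**Notation.** Symmetric matrices are ordered by positive semidefiniteness. We write $\|z\|_A^2=z^\top Az$, and $\|\cdot\|_A$ also denotes the induced operator norm. Further, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\rho(\cdot)$ is the spectral radius, and $\mathbb 1=1_N\otimes I_n$. Omitting the node index of a vector means stacking over the nodes. Time indices are dropped within a single step.

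## 2 Inexact Distributed Correction and its Connection to Packet Loss

A plant with state $x_k\in\mathbb R^n$ is observed by $s$ sensors,
$$
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\qquad i=1,\dots,s,\quad k\ge1. \tag{1}
$$
The vectors $x_1,w_k,v_{i,k}$ are independent and Gaussian, with covariances $X_1,Q,R_i>0$, and the noises have zero mean. Let $H=[H_1;\cdots;H_s]$, $\bar R=\operatorname{diag}\{R_i\}$, $\Omega_i=H_i^\top R_i^{-1}H_i$ and $\Theta=\sum_i\Omega_i$.

A *network* is a weighted graph on $N\ge\max\{s,2\}$ estimators. The first $s$ hold the sensors. The others, if any, are *relays*, for which all measurement terms are zero. Let $L$ be the Laplacian and $\mathbb L=L\otimes I_n$. The following is assumed throughout.

**Assumption 1.** The pair $(F,H)$ is observable, and the graph is undirected and connected.

Given predictions $\hat x^-_{i,k}$ and a deterministic *weight* $P_k>0$, the correction problem of [1] is
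$$
\begin{aligned}
\text{minimize}\quad& f(\xi)=\frac12\sum_{i=1}^N\Big(\|y_{i}-H_i\xi_i\|^2_{R_i^{-1}}+\|\xi_i-\hat x^-_{i}\|^2_{(NP)^{-1}}\Big)\\
\text{subject to}\quad& \mathbb L\xi=0,\qquad \xi\in\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_N .
\end{aligned}\tag{P}
$$
We have added private closed convex sets $\mathcal C_{i,k}$ that contain $x_k$, such as cells of a quantizer. Except in Theorem 6, we take $\mathcal C_{i,k}=\mathbb R^n$.

Let $f^*$ be the optimal value of (P). The dual function and the duality gap are
$$
g(\lambda)=\min_{\xi\in\mathcal C}\{f(\xi)+\lambda^\top\mathbb L\xi\},\qquad \Gamma(\lambda)=f^*-g(\lambda).
$$
The minimizer in $g(\lambda)$ is denoted by $\xi(\lambda)$. Each estimator can compute its block from its own and its neighbors' multipliers.

**Definition 2.** A *solver* is a measurable rule that produces $\lambda_k$ from the data up to time $k$. The resulting filter is
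$$
\hat x_k=\xi_k(\lambda_k),\qquad \hat x^-_{i,k+1}=F\hat x_{i,k}.
$$
For $\delta\in[0,1]$, the solver is *$\delta$-accurate* if $\Gamma_k(\lambda_k)\le\delta\,\Gamma_k(0)$ for all $k$ and all values of the measurements and predictions. It is *linear* if there are no constraint sets and $\lambda_k=\Lambda_k\xi_k(0)$ with deterministic matrices $\Lambda_k$.

Dual ascent and its Chebyshev acceleration, started from $\lambda=0$ and $\xi(0)$ and run for a prescribed number of steps, are linear. Conjugate gradients are not.

The errors are $e_k=\mathbb 1x_k-\hat x_k$ and $e_k^-=\mathbb 1x_k-\hat x_k^-$. The error of the averaged prediction is $\bar e_k^-=\mathbb 1^\top e_k^-/N$. Define
$$
\begin{gathered}
\Pi=I_N\otimes(NP)^{-1},\qquad \bar\Omega=\operatorname{diag}\{\Omega_i\},\qquad D=\Pi+\bar\Omega,\\
K=D^{-1}=\operatorname{diag}\{K_i\},\qquad P^+=(P^{-1}+\Theta)^{-1},\qquad J=\mathbb 1P^+\mathbb 1^\top D .
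\end{gathered}
$$
Since $\mathbb 1^\top D\mathbb 1=(P^+)^{-1}$, the matrix $J$ is the $D$-orthogonal projector onto the range of $\mathbb 1$, and $JK=KJ^\top=\mathbb 1P^+\mathbb 1^\top$. Let $\nu$ be the vector with blocks $H_i^\top R_i^{-1}v_i$. Its covariance is $\bar\Omega$.

**Lemma 3.** The linear $\delta$-accurate solvers produce exactly the maps $\hat x=(J+\Delta)\xi(0)$ with
$$
J\Delta=\Delta J=0,\qquad \|\Delta\|_D\le\sqrt\delta. \tag{2}
$$
The corresponding error is
$$
e=(J+\Delta)K(\Pi e^--\nu). \tag{3}
$$

**Proof.** We have $f(\xi)=g(0)+\frac12\|\xi-\xi(0)\|_D^2$. Hence (P) is solved by $J\xi(0)$, and $\xi(\lambda)=\xi(0)-K\mathbb L\lambda$. The range of $K\mathbb L$ is $\ker J$, so $J\xi(\lambda)=J\xi(0)$. The Lagrangian has Hessian $D$, is minimized at $\xi(\lambda)$, and equals $f^*$ at $J\xi(0)$. Thus $2\Gamma(\lambda)=\|(I-J)\xi(\lambda)\|_D^2$.

As $\Lambda$ varies, $\Delta=I-K\mathbb L\Lambda-J$ ranges over all matrices with $J\Delta=0$. Accuracy means $\|\Delta z\|_D\le\sqrt\delta\|(I-J)z\|_D$ for all $z$, which is (2). Finally, (3) follows from $(J+\Delta)\mathbb 1=\mathbb 1$ and $\mathbb 1x-\xi(0)=K(\Pi e^--\nu)$. $\square$

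The modified Riccati map of [11] is
$$
\mathcal R_\delta(P)=F\Psi_\delta(P)F^\top+Q,\qquad \Psi_\delta(P)=(1-\delta)P^++\delta P. \tag{4}
$$
It describes a centralized filter that loses each measurement vector independently with probability $\delta$ and uses the best gains that do not depend on past losses. It is linked to (P) by the inequality
$$
B_\delta:=(1-\delta)\mathbb 1P^+\mathbb 1^\top+\delta K\ \le\ I_N\otimes N\Psi_\delta(P), \tag{5}
$$
which holds because $1_N1_N^\top\le NI_N$ and $K_i\le NP$.

Call $\delta\in[0,1]$ *admissible* if $\mathcal R_\delta$ has a fixed point $\bar X_\delta>0$. The map is monotone in $P$ and in $\delta$, and is bounded below by $Q$. Hence, if $\mathcal R_\delta(Y)\le Y$ for some $Y>0$, the iterates from $Y$ decrease to a fixed point. It follows that the admissible values form an interval. It contains $0$, and $P^*=\bar X_0$ is the steady-state prediction covariance of CKF. Its supremum is denoted by $\delta_c$.

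If $F$ is Schur stable, then $\delta=1$ is admissible. If $\rho(F)=1$, then $\delta_c=1$, by Lemma 7 below with $\delta=1$. If $\rho(F)>1$, it is known [17, Lemma 5.4] that
$$
\prod_{j}|\lambda_j^u(F)|^{-2}\le\delta_c\le\rho(F)^{-2}, \tag{6}
$$
where $\lambda_j^u(F)$ are the eigenvalues outside the unit circle. The left inequality is an equality when $H$ has rank one. We use (6) only to interpret the results.

**Lemma 4.** (a) Let $\delta$ be admissible, and let $\Theta_k\ge0$ converge to $\Theta$. Then the recursion (4), with $\Theta_k$ in place of $\Theta$ at step $k$, converges to $\bar X_\delta$ from every positive definite initial value. In particular, $\bar X_\delta$ is unique.

(b) Let $\gamma\ge0$ satisfy $F(P^*-P^{*+})F^\top\le\gamma Q$. If $\gamma\delta<1$, then $\delta$ is admissible and $P^*\le\bar X_\delta\le P^*/(1-\gamma\delta)$.

**Proof.** See Appendix A. $\square$

## 3 Gap-Aware Dual Ascent Distributed Kalman Filtering

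Inequality (5) suggests propagating $\Psi_\delta(P)$ in place of $P^+$. Algorithm 1 makes this change in the dual ascent filter DA-DKF of [1], to which it reduces when $\delta=0$. The estimators now hold different weights, and none knows $\Theta$ in advance. Let $\sigma_2$ be the smallest positive eigenvalue of $L$, and let $\bar\sigma$ be a known bound on the largest.

---
**Algorithm 1.** Choose $\delta\in[0,1]$, $l^*\ge1$, $0<\alpha_i<2/\bar\sigma^2$ and $\epsilon_i>0$. Start from arbitrary $\hat x_{i,1}^-$ and $P_{i,1}>0$. At time $k$, estimator $i$ does the following.

1. Set $K_{i,k}=(\Omega_i+(NP_{i,k})^{-1})^{-1}$, $\tau_{i,k}=\alpha_i/(N\|P_{i,k}\|+\epsilon_i)$, $\xi_i^0=\hat x^-_{i,k}$ and $\lambda_i^0=0$.
2. For $l=1,\dots,l^*$, compute
$$
\begin{aligned}
\lambda_i^l&=\lambda_i^{l-1}+\tau_{i,k}(\mathbb L\xi^{l-1})_i,\\
\xi_i^l&=K_{i,k}\big(H_i^\top R_i^{-1}y_{i,k}+(NP_{i,k})^{-1}\hat x_{i,k}^--(\mathbb L\lambda^l)_i\big).
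\end{aligned}
$$
3. Run the information rate update of [1]. Let $\Theta_{i,k}$ be the projection of its output onto the positive semidefinite cone.
4. Set $\hat x_{i,k}=\xi_i^{l^*}$, $\hat x^-_{i,k+1}=F\hat x_{i,k}$ and
$$
P_{i,k+1}=F\big((1-\delta)(P_{i,k}^{-1}+\Theta_{i,k})^{-1}+\delta P_{i,k}\big)F^\top+Q .
$$
---

We need only that Step 3 gives a deterministic sequence $\Theta_{i,k}\ge0$ converging to $\Theta$. This is proved in [1, Section 4] for update gains in $(0,2/\bar\sigma^2)$ and every $l^*\ge1$.

## 4 Performance and Stability Analysis

We first treat arbitrary solvers with a common weight. Theorem 5 determines the minimax covariance, and Theorems 6 and 8 determine the stability threshold. Theorem 10 then returns to Algorithm 1.

The lower bounds use *relaxed solvers*, defined by $\Delta_k=\theta_k(I-J_k)$ with $|\theta_k|\le\sqrt\delta$. They return $1-\theta_k$ times an optimal multiplier. For them, (3) reads
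$$
e_i=(1-\theta)\big(\bar e^--G(H\bar e^-+v)\big)+\theta\big(e_i^--G_i(H_ie_i^-+v_i)\big), \tag{7}
$$
where $G=P^+H^\top\bar R^{-1}$, $G_i=PH_i^\top(H_iPH_i^\top+R_i/N)^{-1}$ for sensors, and $G_i=0$ for relays.

**Theorem 5.** Let $\delta\in[0,1]$, $\hat x^-_{i,1}=\mathbb E\{x_1\}$ and $X_{k+1}=\mathcal R_\delta(X_k)$.

(a) Take $P_k=X_k$. For every network and every linear $\delta$-accurate solver, the errors have zero mean and, for all $k$ and $i$,
$$
\begin{gathered}
\operatorname{Cov}(e_k^-)\le I_N\otimes NX_k,\qquad \operatorname{Cov}(\bar e_k^-)\le X_k,\\
\operatorname{Cov}(e_{i,k})\le(1-\delta)X_k^++\delta K_{i,k}.
\end{gathered}\tag{8}
$$

(b) Take any weights $P_1,P_2,\dots$ that do not depend on $N$. For every $k$ and $W\ge0$, there is a relaxed solver with $\theta_j\in\{\pm\sqrt\delta\}$ such that
$$
\lim_{N\to\infty}\mathbb E\|\bar e_k^-\|_W^2\ge\operatorname{tr}(WX_k).
$$

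Consequently, with the supremum taken over networks and linear $\delta$-accurate solvers,
$$
\min_{P_1,\dots,P_{k-1}}\ \sup\ \mathbb E\|\bar e_k^-\|_W^2=\operatorname{tr}(WX_k).
$$

**Proof.** (a) The means vanish by (3). We claim that (2) implies
$$
(J+\Delta)K(J+\Delta)^\top\le B_\delta. \tag{9}
$$
The cross terms vanish because $\Delta KJ^\top=\Delta JK=0$. The norm bound in (2) gives $\Delta K\Delta^\top\le\delta K$. Since $\Delta=(I-J)\Delta$, this improves to
$$
\Delta K\Delta^\top\le\delta(I-J)K(I-J)^\top=\delta(K-JK).
$$
Adding $JKJ^\top=JK$ proves (9).

The first bound in (8) says $\operatorname{Cov}(e_k^-)\le\Pi_k^{-1}$. It holds for $k=1$, where the covariance is $\mathbb 1X_1\mathbb 1^\top$. Suppose it holds at time $k$. As $\nu_k$ is independent of $e_k^-$,
$$
\operatorname{Cov}\big(K(\Pi e^--\nu)\big)\le K(\Pi+\bar\Omega)K=K .
$$
By (3) and (9), $\operatorname{Cov}(e_k)\le B_\delta$, and the diagonal blocks give the third bound. Since $e_{k+1}^-=(I_N\otimes F)e_k+\mathbb 1w_k$, inequality (5) yields
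$$
\operatorname{Cov}(e^-_{k+1})\le I_N\otimes NF\Psi_\delta(X_k)F^\top+\mathbb 1Q\mathbb 1^\top\le I_N\otimes NX_{k+1}.
$$
This closes the induction. The second bound follows from the first.

(b) Fix the signs. By (7), all relays have the same error, that of node $N$. The gains $G_i$ are bounded in $N$, as a singular value decomposition of $R_i^{-1/2}H_iP^{1/2}$ shows. Hence, up to time $k$, the error of each node is bounded in $L^2$ uniformly in $N$, and
$$
\bar e_j^--e_{N,j}^-=\frac1N\sum_{i\le s}(e^-_{i,j}-e^-_{N,j})\to0 .
$$
By induction on $j$, $\bar e_j^-$ converges in $L^2$ to the solution of
$$
z_{j+1}=F\big(z_j-(1-\theta_j)G^{(j)}(Hz_j+v_j)\big)+w_j,\qquad z_1=x_1-\mathbb E\{x_1\}, \tag{10}
$$
where $G^{(j)}$ is the gain $G$ at time $j$.

Now draw the $\theta_j\in\{\pm\sqrt\delta\}$ independently of each other and of the plant, taking the positive sign with probability $(1+\sqrt\delta)/2$. Then $\mathbb E\theta_j=\mathbb E\theta_j^2=\delta$, so
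$$
\mathbb E(1-\theta_j)=\mathbb E(1-\theta_j)^2=1-\delta. \tag{11}
$$
These are the first two moments of the arrival indicator of a packet lost with probability $\delta$. Writing $G=G^{(j)}$, the matrices $Y_j=\mathbb E\{z_jz_j^\top\}>0$ therefore satisfy
$$
Y_{j+1}=F\Big(\delta Y_j+(1-\delta)\big[(I-GH)Y_j(I-GH)^\top+G\bar RG^\top\big]\Big)F^\top+Q .
$$
The bracket is at least $Y_j^+$, by optimality of the Kalman gain. Thus $Y_{j+1}\ge\mathcal R_\delta(Y_j)$, and monotonicity gives $Y_k\ge X_k$. Finally, $\operatorname{tr}(WY_k)$ is an average over finitely many sign sequences, so one of them attains at least $\operatorname{tr}(WX_k)$. $\square$

If $\delta$ is not admissible, the minimax covariance $X_k$ is unbounded. Indeed, $X_2\ge Q$, and the iterates from $Q$ increase and cannot converge. For admissible $\delta$, stability does not require linearity.

**Theorem 6.** Let $\delta$ be admissible, let $P_k\equiv P=\bar X_\delta$, and let $q\in(0,1)$ satisfy $qP\le Q$. Put $V_k=\frac1N\sum_i\|e^-_{i,k}\|^2_{P^{-1}}$. For every network, all closed convex sets $\mathcal C_{i,k}\ni x_k$, every $\delta$-accurate solver and every realization of the noises,
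$$
\sqrt{V_{k+1}}\le\sqrt{(1-q)\big(V_k+\|v_k\|^2_{\bar R^{-1}}\big)}+\|w_k\|_{P^{-1}}. \tag{12}
$$
Hence the errors decay exponentially in the absence of noise, and are bounded in mean square under (1).

**Proof.** First let $\delta>0$, and let $\lambda$ be the returned multiplier. The Lagrangian has Hessian $D$, and $\hat x$ minimizes it over the convex set $\mathcal C$. Therefore
$$
f(\zeta)+\lambda^\top\mathbb L\zeta\ge g(\lambda)+\tfrac12\|\zeta-\hat x\|_D^2,\qquad \zeta\in\mathcal C .
$$
Apply this to $\zeta=\mathbb 1x$ and to the minimizer $\zeta=\xi^*$ of (P). Both lie in the range of $\mathbb 1$, so $(I-J)e=(I-J)(\xi^*-\hat x)$, and we obtain
$$
\|e\|_D^2\le2f(\mathbb 1x)-2f^*+2\Gamma(\lambda),\qquad \|(I-J)e\|_D^2\le2\Gamma(\lambda).
$$
Since $B_\delta=(J+\delta(I-J))K$, its inverse is $D(J+\delta^{-1}(I-J))$. Hence
$$
\begin{aligned}
\|e\|^2_{B_\delta^{-1}}&=\|e\|_D^2+(\delta^{-1}-1)\|(I-J)e\|_D^2\\
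&\le2f(\mathbb 1x)-2f^*+2\Gamma(\lambda)/\delta\ \le\ 2f(\mathbb 1x)-2g(0).
\end{aligned}
$$
Now $g(0)\ge0$ and $2f(\mathbb 1x)=V_k+\|v_k\|^2_{\bar R^{-1}}$. With (5), this gives
$$
\frac1N\sum_i\|e_{i,k}\|^2_{\Psi_\delta(P)^{-1}}\le V_k+\|v_k\|^2_{\bar R^{-1}}. \tag{13}
$$
The derivation of (13) is valid for any $P>0$. A $0$-accurate solver is $\delta'$-accurate for all $\delta'>0$, so (13) extends to $\delta=0$ by continuity.

We have $F\Psi_\delta(P)F^\top=P-Q\le(1-q)P$, which is equivalent to $F^\top P^{-1}F\le(1-q)\Psi_\delta(P)^{-1}$. The triangle inequality applied to $e^-_{i,k+1}=Fe_{i,k}+w_k$ now gives (12). The last assertions follow from (12), (13) and Minkowski's inequality. $\square$

For the converse, the weight may be tuned to the network. This requires an instability margin that is uniform in the gain.

**Lemma 7.** Let $\delta_c<\delta\le1$. There is $r>1$ such that, for every matrix $G$, the linear map
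$$
\mathcal T_G(Y)=F\big(\delta Y+(1-\delta)(I-GH)Y(I-GH)^\top\big)F^\top
$$
on symmetric matrices has spectral radius at least $r$.

**Proof.** See Appendix B. $\square$

**Theorem 8.** Let $\delta_c<\delta\le1$. There is $N_0$ with the following property. For every network with $N\ge N_0$ and every constant weight $P>0$, there are a periodic linear $\delta$-accurate solver and initial estimates for which the mean error grows exponentially.

**Proof.** Let $N\ge s+2$, and multiply all errors by $P^{-1/2}$. Then $F$ becomes $\tilde F=P^{-1/2}FP^{1/2}$. The matrices $I-GH$ and $I-G_iH_i$ become
$$
(I+P^{1/2}\Theta P^{1/2})^{-1}\quad\text{and}\quad(I+NP^{1/2}\Omega_iP^{1/2})^{-1},
$$
which have norm at most one.

*Case 1: $\sqrt\delta\|\tilde F\|>1$.* Let $\mathcal A$ be the space of vectors equal to some $z$ at node $N$, to $-z$ at node $N-1$, and to zero elsewhere. Both nodes are relays, so $\mathcal A\subset\ker J$ and $K\Pi$ is the identity on $\mathcal A$. Write $\tilde F=OS$ with $O$ orthogonal and $S\ge0$. Let $\Delta$ act as $z\mapsto\sqrt\delta\,O^\top z$ on $\mathcal A$ and vanish on its $D$-orthogonal complement. Then (2) holds. On $\mathcal A$, the mean prediction error evolves by $\sqrt\delta\,OSO^\top$, whose spectral radius is $\sqrt\delta\|\tilde F\|>1$.

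*Case 2: $\sqrt\delta\|\tilde F\|\le1$.* Use relaxed solvers and equal initial errors at the relays. By (7), the mean of $(e_N^-,e_1^-,\dots,e_s^-)$ evolves by a matrix $A_\theta+A'_\theta/N$ of size $n(s+1)$, where $A_\theta$ is obtained by replacing $\bar e^-$ with $e_N^-$. These matrices depend on $N$ and $P$, but their norms are bounded in terms of $s$ and $\delta$ alone.

Let $\theta$ be distributed as in (11). The matrix $A_\theta$ is block lower triangular, with leading block $P^{-1/2}F(I-(1-\theta)GH)P^{1/2}$. By (11), the map $Y\mapsto\mathbb E\{A_\theta YA_\theta^\top\}$ acts on the leading block of $Y$ by a map similar to $\mathcal T_G$. Its spectral radius is therefore at least the number $r$ of Lemma 7.

The spectral radius is uniformly continuous on bounded sets of operators of a fixed dimension. Hence there is $N_0$, independent of $P$, such that
$$
Y\mapsto\mathbb E\{(A_\theta+A_\theta'/N)Y(A_\theta+A_\theta'/N)^\top\}
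$$
has spectral radius greater than one for $N\ge N_0$. The norm of its $k$th power is at most the largest squared norm of a product of $k$ factors $A_\theta+A'_\theta/N$ with $\theta=\pm\sqrt\delta$. So these two matrices have joint spectral radius greater than one.

By the Berger–Wang theorem [18], the joint spectral radius of a finite set of matrices is the supremum of $\rho(A_k\cdots A_1)^{1/k}$ over all finite products from the set. Thus some product has spectral radius greater than one. Repeating its signs periodically gives the required solver. $\square$

**Remark 9.** Theorem 6 fails for the Kalman weight $P^*$. Let $\delta>0$, and let $F$ be any matrix that is not a multiple of $I$. Choose orthonormal $u,u'$ with $u'^\top Fu\ne0$, and put $Q^{1/2}=I+tuu^\top$. Then $\|Q^{-1/2}FQ^{1/2}\|\ge(1+t)|u'^\top Fu|>\delta^{-1/2}$ for large $t$. Take one sensor with $H_1=I$ and two relays. Since $Q\le P^*\le Q+FR_1F^\top$, Case 1 applies to $P^*$ when $R_1$ is small.

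We now return to Algorithm 1. For admissible $\delta$, evaluate $\Pi,D,K,J$ and $\tau_i=\alpha_i/(N\|P\|+\epsilon_i)$ at $P=\bar X_\delta$, and put
$$
M=\mathbb L(\operatorname{diag}\{\tau_i\}\otimes I_n)\mathbb L,\qquad \mu=\|(I-KM)(I-J)\|_D .
$$
The number $\mu$ does not depend on $l^*$.

**Theorem 10.** Consider Algorithm 1 with admissible $\delta$. Then $P_{i,k}\to\bar X_\delta$ and
$$
\mu\le\max\Big\{1-\frac{\sigma_2^2\min_i\tau_i}{\|D\|},\ \bar\sigma^2\max_i\alpha_i-1\Big\}<1. \tag{14}
$$
If $\mu^{2(l^*-1)}\le\delta$, where $0^0=1$, then $\mathbb E\{e_k\}\to0$, the error covariances converge, and
$$
\lim_{k\to\infty}\operatorname{Cov}(\bar e_k^-)\le\bar X_\delta,\qquad
\lim_{k\to\infty}\operatorname{Cov}(e_{i,k})\le(1-\delta)\bar X_\delta^++\delta K_i. \tag{15}
$$
In particular, if $F$ is Schur stable and $\delta=1$, these conclusions hold for every $l^*\ge1$.

**Proof.** The weights converge by Lemma 4. Let $\kappa=\bar\sigma^2\max_i\alpha_i<2$. Since $\Pi\ge I/(N\|P\|)$, we have $0\le M\le\kappa\Pi\le\kappa D$. The matrix $KM$ is $D$-self-adjoint and vanishes on the range of $\mathbb 1$. For $z\in\ker J$,
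$$
z^\top Mz\ge\sigma_2^2\min_i\tau_i\cdot\min_u\|z-\mathbb 1u\|^2\ge\frac{\sigma_2^2\min_i\tau_i}{\|D\|}\|z\|_D^2 .
$$
These bounds on the eigenvalues of $KM$ prove (14).

With the limiting coefficients, Step 2 gives $\xi^1=\xi(0)-KM\hat x^-$, and $\xi^{l+1}=(I-KM)\xi^l$ for $l\ge1$. Since $M\mathbb 1=0$,
$$
e=TK\big((\Pi-M)e^--\nu\big),\qquad T=(I-KM)^{l^*-1}. \tag{16}
$$
The actual error obeys the same formula, with deterministic coefficients that converge to these.

The matrix $\Delta=T-J=T(I-J)$ satisfies (2), because $\mu^{2(l^*-1)}\le\delta$. Also, $0\le M\le2\Pi$ implies $(\Pi-M)\Pi^{-1}(\Pi-M)\le\Pi$. By (9),
$$
TK\big((\Pi-M)\Pi^{-1}(\Pi-M)+\bar\Omega\big)KT^\top\le TKT^\top\le B_\delta. \tag{17}
$$
Let $\Phi=(I_N\otimes F)TK(\Pi-M)$ be the limiting transition matrix of $e^-$, and let $\Sigma_0$ be the limiting covariance of its driving noise. From (17) and (5),
$$
\Phi\Pi^{-1}\Phi^\top\le I_N\otimes N(P-Q)<\Pi^{-1},\qquad \Phi\Pi^{-1}\Phi^\top+\Sigma_0\le\Pi^{-1}.
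$$
Thus $\Phi$ is a strict contraction in the $\Pi$-norm, and so are the actual transition matrices, uniformly for large $k$. Therefore the mean tends to zero, and $\operatorname{Cov}(e_k^-)$ tends to the solution of $\Sigma=\Phi\Sigma\Phi^\top+\Sigma_0$. The second inequality gives $\Sigma\le\Pi^{-1}$. Together with (17), this proves (15). $\square$

Estimator $i$ obtains its bound in (15) as a limit of quantities that it already holds. If $\gamma\delta<1$, Lemma 4 shows that this bound is at most
$$
\frac{P^{*+}+\delta NP^*}{1-\gamma\delta}.
$$
As $\delta\to0$, the right side of (14) stays away from one. On a fixed network, the true covariance of every estimator is thus within $O(\delta)$ of that of CKF with $l^*=O(\log(1/\delta))$.

**Remark 11.** The argument also applies to the original DA-DKF. Evaluate $\mu$ at $P^*$ and put $\hat\delta=\mu^{2(l^*-1)}$. If $\gamma\hat\delta<1$, then $F\Psi_{\hat\delta}(P^*)F^\top\le P^*-(1-\gamma\hat\delta)Q<P^*$, so $\Phi$ is again a strict contraction. This gives an independent proof of the unbiasedness theorem of [1], with an explicit $l^*$.

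## 5 Examples

Both examples are solved in closed form.

*A stable plant on which DA-DKF diverges.* Take two sensors joined by an edge of weight one, with $\alpha_i=1/4$ and $\epsilon_i=1$. For $a>0$, let
$$
F=\begin{bmatrix}0&a\\0&0\end{bmatrix},\quad H_1=\frac{[1\ \ {-1}]}{\sqrt2},\quad H_2=\frac{[1\ \ 1]}{\sqrt2},\quad R_i=a^{-2},\quad Q=\operatorname{diag}\Big\{\frac1{1+a^2},1\Big\}.
$$
Then $P^*=I$, and the steady-state DA-DKF has $\Pi^{-1}M=\mathbb L/3$. Put $c=1/(1+2a^2)$, $C_1=\operatorname{diag}\{c,1\}$ and $C_2=\operatorname{diag}\{1,c\}$.

By (16), the two nodes' mean error components along $H_j^\top$ are multiplied by $T_j=(I-C_jL/3)^{l^*-1}C_j(I-L/3)$. The matrix $I-C_jL/3$ has eigenvalues $1$ and $\mu=(2-c)/3$, which gives
$$
T_j=\mu^{l^*-1}C_j(I-L/3)+(1-\mu^{l^*-1})\frac{c}{1+c}1_21_2^\top .
$$
After one prediction, the mean error at node $i$ has the form $[z_i;0]$. The vector $z=[z_1;z_2]$ then evolves by
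$$
\frac a2(T_2-T_1)=\frac{a(1-c)}6\,\mu^{l^*-1}\begin{bmatrix}2&1\\-1&-2\end{bmatrix}, \tag{18}
$$
whose spectral radius is $a(1-c)\mu^{l^*-1}/(2\sqrt3)$.

For any given $l^*$, this exceeds one when $a$ is large, although $F^2=0$. For $a=20$ it is about $5.77$ at $l^*=1$ and $1.14$ at $l^*=5$. Algorithm 1 with $\delta=1$ and the same $\alpha_i,\epsilon_i$ is stable for every $a$ and $l^*$.

The matrix (18) maps equal errors to unequal ones. The block triangular error dynamics stated in [1, Section 4] therefore do not hold in this example. We have not used them.

*Dual ascent attains the bound.* Let $n=s=1$, and use the complete graph with unit weights, $\alpha_i=N^{-2}$ and $\epsilon_i=1$. Fix an admissible $\delta\in(0,1)$ and let $P=\bar X_\delta$. Then
$$
\Pi^{-1}M=m(I-1_N1_N^\top/N),\qquad K\Pi=\operatorname{diag}\{c,1,\dots,1\},
$$
with $m=NP/(NP+1)$ and $c=1/(1+NP\Theta)$. The nonzero eigenvalues of $KM$ are $m$, on differences between relays, and $m(c+(1-c)/N)$. Hence $\mu=1-m(c+(1-c)/N)\to1$, and the least $l^*$ allowed by Theorem 10 has $\mu^{l^*-1}\to\sqrt\delta$.

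On vectors with equal relay entries, $T=J+\mu^{l^*-1}(I-J)$. As $N\to\infty$, the dynamics of $(e_N^-,e_1^-)$ converge to a triangular system whose second diagonal entry is zero and whose first equation is (10) with $\theta=\sqrt\delta$. That equation maps the variance $P$ to $F^2(P^++\delta(P-P^+))+Q=P$, so it is stable with stationary variance $P$. The first bound in (15) is therefore attained in the limit by Algorithm 1 itself.

## 6 Conclusion

A correction step that leaves a fraction $\delta$ of the duality gap is worth, in the worst case, as much as a measurement lost with probability $\delta$. This statement is exact for the covariance of the averaged prediction under linear solvers, and for the stability threshold under arbitrary solvers.

The lower bounds concern what can be guaranteed for (P) from accuracy alone. A particular solver or another filter structure may do better, and we do not claim that the bounds for individual estimators are minimax. The exact threshold of a given small network, and the effect of splitting the prior unequally among the estimators, remain open.

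## Appendices

### A Proof of Lemma 4

From the definition, $\Psi_\delta(cP)\le c\Psi_\delta(P)$ for $c\ge1$, and the inequality is reversed for $0<c\le1$. This holds for any $\Theta\ge0$.

(a) Let $\bar X$ be a fixed point and $\mathcal R^{(k)}$ the map at step $k$. Choose $q\in(0,1)$ with $q\bar X\le Q$, and $\varepsilon_k\to0$ with
$$
-\varepsilon_k\bar X\le\mathcal R^{(k)}(\bar X)-\bar X\le\varepsilon_k\bar X .
$$
Let $b_k\le1\le c_k$ be the best constants with $b_k\bar X\le P_k\le c_k\bar X$. Then
$$
b_k\big(\mathcal R^{(k)}(\bar X)-Q\big)+Q\le P_{k+1}\le c_k\big(\mathcal R^{(k)}(\bar X)-Q\big)+Q .
$$
It follows that
$$
c_{k+1}-1\le(1-q+\varepsilon_k)(c_k-1)+\varepsilon_k,\qquad 1-b_{k+1}\le(1-q)(1-b_k)+\varepsilon_k .
$$
Hence $b_k,c_k\to1$.

(b) With $c=1/(1-\gamma\delta)$,
$$
\mathcal R_\delta(cP^*)\le cF\Psi_\delta(P^*)F^\top+Q\le c(P^*-Q+\gamma\delta Q)+Q=cP^* .
$$
So $\delta$ is admissible and $\bar X_\delta\le cP^*$. The lower bound follows in the same way from $\mathcal R_0(\bar X_\delta)\le\bar X_\delta$. $\square$

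### B Proof of Lemma 7

We keep $\Theta$ fixed and replace $H$ by a matrix of full row rank with the same kernel. This changes neither observability nor the set of products $GH$. Fix $\delta'\in(\delta_c,\delta)$, and put $\beta=1/\delta-1$ and $\beta'=1/\delta'-1$, so that $\beta'>\beta\ge0$.

For $S>0$, let $\pi$ be the orthogonal projector onto the range of $S^{-1/2}H^\top$, and define
$$
\begin{aligned}
S_H&=S^{1/2}\pi S^{1/2}=H^\top(HS^{-1}H^\top)^{-1}H,\\
Y_S&=S^{-1/2}(I-\pi)S^{-1/2}=\lim_{t\to\infty}(S+t\Theta)^{-1}.
\end{aligned}
$$
Then $S_H\le S$, and $H^\top WH\le S$ implies $H^\top WH\le S_H$. The inverse of $\delta S^{-1}+(1-\delta)Y_S$ is $S+\beta S_H$. Hence, for $r>0$,
$$
F\big(\delta S^{-1}+(1-\delta)Y_S\big)F^\top<rS^{-1}\iff F^\top SF<r(S+\beta S_H). \tag{B.1}
$$
The same holds with $\delta',\beta'$.

*Step 1: a certificate of inadmissibility.* No symmetric $S,W$ satisfy
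$$
S+\beta'H^\top WH-F^\top SF>0,\qquad S-H^\top WH>0,\qquad W>0 .
$$
Otherwise (B.1), with $\delta'$ and $r=1$, would give $\mathcal R_{\delta'}(tS^{-1})<tS^{-1}$ for large $t$, and $\delta'$ would be admissible.

Separate the linear space of these triples from the open cone of positive definite triples. We obtain $Z,U,U_1\ge0$, not all zero, such that for all symmetric $S,W$,
$$
\langle Z,S+\beta'H^\top WH-F^\top SF\rangle+\langle U,S-H^\top WH\rangle+\langle U_1,W\rangle=0 .
$$
Thus $U=FZF^\top-Z$ and $U_1=HUH^\top-\beta'HZH^\top$. In particular $Z\ne0$, and
$$
U=FZF^\top-Z\ge0,\qquad HUH^\top\ge\beta'HZH^\top. \tag{B.2}
$$
Moreover $U\ne0$. Otherwise $HF^jZ(F^j)^\top H^\top=0$ for all $j$, contradicting observability.

*Step 2: making the certificate strict.* Let $\mathcal V$ be the range of $Z$. By (B.2), $F\mathcal V\supset\mathcal V$, so $F$ is a bijection of $\mathcal V$. Let $A$ be its inverse on $\mathcal V$, extended by zero on $\mathcal V^\perp$. The matrices $A^jZ(A^j)^\top$ decrease to a limit $Z_\infty\ge0$ with $FZ_\infty F^\top=Z_\infty$.

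Replace $Z$ by $Z-Z_\infty$. This preserves $U$ and (B.2), so $Z$ remains nonzero, and now $A^jZ(A^j)^\top\to0$. As before, $F$ is a bijection of the new range of $Z$. Its inverse there is $A$, which is therefore Schur stable on that range. Hence $Z_0=\sum_{j\ge1}A^jZ(A^j)^\top$ converges. It satisfies $FZ_0F^\top=Z_0+Z$ and $Z_0\le cZ$ for some $c>0$.

Put $Z'=Z+\varepsilon Z_0$ and $r=1+\varepsilon/(1+c\varepsilon)$, with $\varepsilon>0$ so small that $r\beta(1+c\varepsilon)\le\beta'$. Since $Z'\le(1+c\varepsilon)Z$,
$$
\begin{gathered}
U':=FZ'F^\top-rZ'=U+\varepsilon Z-(r-1)Z'\ge U\ge0,\\
HU'H^\top\ge\beta'HZH^\top\ge r\beta HZ'H^\top .
\end{gathered}\tag{B.3}
$$

*Step 3: the spectral bound.* Suppose that $\rho(\mathcal T_G)<r$. Then $Y=\sum_{j\ge0}r^{-j}\mathcal T_G^j(I)>0$ satisfies $\mathcal T_G(Y)<rY$. Let $S=Y^{-1}$. Since $Y\ge Y_S$ and $HY_S=0$, we have $(I-GH)Y(I-GH)^\top\ge Y_S$. So (B.1) gives $F^\top SF-rS<r\beta S_H$. Pairing with $Z'\ne0$ and using (B.3), we obtain
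$$
\langle S,U'\rangle<r\beta\langle S_H,Z'\rangle\le\langle S_H,U'\rangle\le\langle S,U'\rangle,
$$
a contradiction. $\square$

## References

[1] K. Ryu and J. Back. Consensus optimization approach for distributed Kalman filtering: performance recovery of centralized filtering with proofs. arXiv:2208.09328, 2022.

[2] K. Ryu and J. Back. Distributed Kalman-filtering: distributed optimization viewpoint. *IEEE Conf. Decision and Control*, 2019.

[3] R. Olfati-Saber. Distributed Kalman filtering for sensor networks. *IEEE Conf. Decision and Control*, 2007.

[4] G. Battistelli and L. Chisci. Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability. *Automatica*, 50, 2014.

[5] S. Battilotti, F. Cacace, and M. d'Angelo. A stability with optimality analysis of consensus-based distributed filters for discrete-time linear systems. *Automatica*, 129, 2021.

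[6] J. Qian, P. Duan, Z. Duan, G. Chen, and L. Shi. Consensus-based distributed filtering with fusion step analysis. arXiv:2112.06395, 2021.

[7] T. Yang, J. Qian, Z. Duan, and Z. Sun. Distributed Kalman filter with ultimately accurate fused measurement covariance. arXiv:2504.08302, 2025.

[8] M. Iqbal, K. Kumar, and S. Särkkä. Communication-efficient distributed Kalman filtering using ADMM. arXiv:2501.13003, 2025.

[9] N. De Carli, N. Bastianello, and D. V. Dimarogonas. ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608, 2026.

[10] J. D. Schiller and M. A. Müller. Suboptimal nonlinear moving horizon estimation. arXiv:2108.13750, 2021.

[11] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automatic Control*, 49, 2004.

[12] N. A. Carlson. Federated square root filter for decentralized parallel processes. *IEEE Trans. Aerospace and Electronic Systems*, 26, 1990.

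[13] K. M. Brink. Partial-update Schmidt–Kalman filter. *J. Guidance, Control, and Dynamics*, 40, 2017.

[14] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automatic Control*, 46, 2001.

[15] M. Fu and L. Xie. The sector bound approach to quantized feedback control. *IEEE Trans. Automatic Control*, 50, 2005.

[16] K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. *IEEE Trans. Automatic Control*, 56, 2011.

[17] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry. Foundations of control and estimation over lossy networks. *Proceedings of the IEEE*, 95, 2007.

[18] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166, 1992.
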